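# How Far Is Riemannian Multi-resolution Analysis from Averaging? A Sharp Bound and the Effect of Reordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian multi-resolution analysis (RMRA) summarizes $2^m$ positive-definite matrices, called frames, by a dyadic tree of geometric means. We determine how far the root of this tree can be from an average. Its distance to the Karcher mean is at most $\cos^m(\pi/2m)$ times the root-mean-square spread of the frames. This constant is optimal for every $m$ when the matrix size $N$ is at least $2m$. We then take the frames to be independent, uniformly random rotations of one matrix of condition number $\kappa$. As $m\to\infty$, the set of roots obtained by reordering them converges almost surely. When $N$ and $\kappa$ are both large, the limit fills the whole region allowed by log-majorization, up to a distance $o(\sqrt N\log\kappa)$. Thus a suitable ordering of pure noise produces any prescribed eigenvectors, with a log-spectrum close to that of a single frame on this scale.

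## 1 Introduction

In the Haar analysis of a time-series, a coarse coefficient is an average over a window. It reflects which samples the window contains, while their arrangement is recorded at the finer scales.

Shnitzer, Wu and Talmon [1] proposed a counterpart of this analysis for a sequence of diffusion operators $W_1,\dots,W_T$, with $T=2^m$. Their RMRA replaces the average of two samples by the geometric mean of two symmetric positive-definite (SPD) matrices, and repeats this step until one operator $S$ remains. By their Theorem 1, an eigenvector shared by all the frames is an eigenvector of $S$, and its log-eigenvalue is averaged exactly. In this work, we ask how much of this averaging property holds without shared eigenvectors.

Our first result gives the exact answer at each depth. Let $d$ be the affine-invariant distance, let $K$ be the Karcher mean of the frames, and let $\rho^2=\frac1T\sum_t d^2(W_t,K)$. We prove that
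$$d(S,K)\le \cos^m\!\Big(\frac{\pi}{2m}\Big)\,\rho .$$
The constant is $0$ for two frames and $1/2$ for four, and it tends to $1$. It cannot be lowered for $N\times N$ matrices with $N\ge 2m$. Nor can it be lowered for Gaussian diffusion operators on $N\ge2m+1$ points in $\mathbb R^{N-1}$, if the kernel scale is unrestricted.

Our second result concerns unbounded depth. Let the frames be independent, uniformly random rotations of a matrix $W$, so that no direction is preferred. In every ordering, the log-spectrum of $S$ is majorized by that of $W$. We show that this is asymptotically the only constraint. Let $R\geq2$ be the logarithm of the condition number of $W$. As $m\to\infty$, every matrix satisfying the constraint is approached by the root of some ordering to within
$$C\Big(N^{-1/4}+\big(\tfrac{\log R}{R}\big)^{1/6}\Big)R\sqrt N ,$$
where $C$ is an absolute constant. Consequently, reordering the frames inside long windows can prescribe the coarse-scale output of RMRA, although it changes no window average.

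Both constructions use one mechanism. The geometric mean of two rotated copies of an ill-conditioned matrix can average chosen pairs of its log-eigenvalues. Many such steps, arranged as in a sorting network, move the eigenvectors far while changing the spectrum little.

These are worst-case results for the full-rank algorithm [1, Algorithm 2]. They do not say that typical orderings behave badly.

Section 2 discusses earlier work, and Section 3 collects the background. Section 4 contains the constructions, and Section 5 illustrates one of them. The theorems are stated and proved in Section 6. Three auxiliary lemmas appear in the appendix.

## 2 Related work

### 2.1 Composition of diffusion operators

Diffusion operators were introduced for manifold learning by Coifman and Lafon [2]. Shared and nearly shared eigenvectors along the geodesic between two such operators are studied in [1, 3]. For the related interpolation $A^{1-s}B^s$, Arbel, Steinerberger and Talmon [4] prove converse statements, which infer alignment of eigenvectors from a lack of attenuation. These analyses treat two frames. Theorem 1 below is a converse for the whole RMRA tree, with the optimal dependence on depth. Midpoint pyramids also belong to the theory of manifold-valued multiscale transforms, whose definability and stability are studied in [5].

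### 2.2 Means of several matrices

Nested geometric means are known to depend on the order of their arguments, which motivates the symmetric means of [6, 7]. The Karcher mean obeys comparisons with the mean of the logarithms that other multivariate means fail [9]. Standard convexity [11] gives $d(S,K)\le\rho$. We are not aware of an earlier sharp bound, or of an example showing that the constant must approach $1$.

Our sets of roots are related to the convex barycenter of Émery and Mokobodzki [10]. It consists of the points at which Jensen's inequality holds for all convex functions, and they connect it to martingales with a given terminal law. Theorem 3 determines it asymptotically for the uniform law on a conjugacy class.

Several ideas are borrowed. Products of cosines are familiar from the quantum Zeno effect, and the projection estimate in Lemma 3 is of the type used in quantum union bounds [15]. The cosine vectors in Section 4.2 span the Coxeter plane of the symmetric group [13]. The constructions were suggested by the resemblance between symmetric spaces at large scales and Euclidean buildings [14], although the proofs use no building theory.

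## 3 Preliminaries

### 3.1 Geometry of SPD matrices

For $N\times N$ SPD matrices, let
$$d(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F,\qquad A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}.$$
The Karcher mean $K$ of $W_1,\dots,W_T$ is the minimizer of $\sum_t d^2(W_t,\cdot)$.

For $x\in\mathbb R^N$, we write $e^x$ for the diagonal matrix with entries $e^{x_j}$. The decreasingly ordered eigenvalues of a symmetric matrix $H$ form the vector $\lambda(H)$. We write $z\prec x$, and say that $x$ majorizes $z$, if $z$ is a convex combination of permutations of $x$.

We use the following standard facts. See [12, Chapter 6] and [11] for (P1)–(P5), and [8] for (P6).

- **(P1)** For invertible $M$, the map $A\mapsto MAM^\top$ is an isometry that commutes with $\#$ and with the Karcher mean.
- **(P2)** $\|\log A-\log B\|_F\le d(A,B)$, with equality if $A$ and $B$ commute.
- **(P3)** $d^2(A\#B,X)\le\frac12d^2(A,X)+\frac12d^2(B,X)-\frac14d^2(A,B)$, and $A\#B$ is at distance $d(A,B)/2$ from both $A$ and $B$.
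- **(P4)** $d(A\#B,A'\#B')\le\frac12d(A,A')+\frac12d(B,B')$.
- **(P5)** $K$ depends continuously on the frames, and $\sum_t\log(K^{-1/2}W_tK^{-1/2})=0$.
- **(P6)** $\lambda(\log(A\#B))\prec\frac12\lambda(\log A)+\frac12\lambda(\log B)$.

Put $H_t=\log W_t$ and $\bar H=\frac1T\sum_tH_t$. By (P2) and the minimality of $K$, we have $\sum_t\|H_t-\log K\|_F^2\le\sum_t\|H_t\|_F^2$. Expanding the squares gives
$$d(K,I)\le2\|\bar H\|_F.\tag{1}$$

### 3.2 The RMRA tree

Starting from $S_t^{(0)}=W_t$, RMRA computes the low-pass and detail operators
$$S_t^{(\ell)}=S_{2t-1}^{(\ell-1)}\#S_{2t}^{(\ell-1)},\qquad F_t^{(\ell)}=\mathrm{Log}_{S_t^{(\ell)}}\big(S_{2t-1}^{(\ell-1)}\big),\qquad \ell=1,\dots,m,$$
where $\mathrm{Log}_A(B)=A^{1/2}\log(A^{-1/2}BA^{-1/2})A^{1/2}$. We call $S=S_1^{(m)}$ the *root*. By (P4), the roots of two sequences satisfy
$$d(S,S')\le\frac1T\sum_td(W_t,W_t').\tag{2}$$

We will locate roots by comparison. Suppose that each node $v$ of the tree carries an SPD matrix $Z_v$, and that the leaves carry the frames. The *defect* of a node $v$ with children $v',v''$ is $d(Z_{v'}\#Z_{v''},Z_v)$. Induction with (P4) gives
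$$d(S,Z_{\rm root})\le\sum_{\ell=1}^m(\text{average defect at level }\ell).\tag{3}$$

### 3.3 Diffusion operators

Given points $p_i$ and a scale $\sigma$, form the kernel matrix with entries $\exp(-\|p_i-p_j\|^2/\sigma^2)$. Divide its $(i,j)$ entry by the product of the $i$th and $j$th row sums. Then divide the $(i,j)$ entry of the result by the square root of the product of its own $i$th and $j$th row sums. This is the diffusion operator of [1].

## 4 Trees with Prescribed Roots

### 4.1 Averaging a pair of log-eigenvalues

**Lemma 1.** *Let $P',P''$ be orthogonal projections onto $b$-dimensional subspaces of $\mathbb R^{2b}$, with principal angles $\vartheta_1,\dots,\vartheta_b\in(0,\pi/2]$. Let $A'=e^\alpha P'+e^\beta(I-P')$ and $A''=e^\alpha P''+e^\beta(I-P'')$. Then*
$$d^2\big(A'\#A'',e^{(\alpha+\beta)/2}I\big)=2\sum_{l=1}^bs_l^2,\qquad\text{where}\quad 0\le s_l\le\min\Big\{\frac{|\alpha-\beta|}2,\ \log\cot\frac{\vartheta_l}2\Big\}.$$

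*Proof.* The space splits into $b$ orthogonal planes invariant under both projections, so we may take $b=1$. After scaling, $\alpha=-\beta=h$. Then $A'=\cosh h\,I+\sinh h\,(2P'-I)$, and similarly for $A''$. Hence $A'+A''$ has eigenvalues $2(\cosh h\pm\sinh h\cos\vartheta)$.

For $2\times2$ matrices of determinant one, $A'\#A''=(A'+A'')/\sqrt{\det(A'+A'')}$ [12, Section 4.1]. Its eigenvalues are therefore $e^{\pm s}$, where $\tanh s=\tanh|h|\cos\vartheta$. Both bounds follow, since $\operatorname{artanh}(\cos\vartheta)=\log\cot(\vartheta/2)$. ∎

The second bound does not depend on $\alpha-\beta$. For widely separated eigenvalues, the averaging is thus almost exact even at small angles.

### 4.2 Rotating a spectrum

For $N\ge3$, define $u(\theta)\in\mathbb R^N$ by $u(\theta)_j=\cos(\theta-2\pi j/N)$, $j\in\mathbb Z/N\mathbb Z$. Then
$$\langle u(\theta),u(\theta')\rangle=\frac N2\cos(\theta-\theta'),\qquad \frac{u(\theta-\phi)+u(\theta+\phi)}2=\cos\phi\;u(\theta).\tag{4}$$

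**Proposition 1.** *Let $\theta,\phi$ be integer multiples of $\pi/N$, and let $m\ge1$, $R>0$ and $0<\eta\le\pi/4$. There are orthogonal matrices $Q_1,\dots,Q_{2^m}$ with $\|Q_t-I\|\le m\eta$ such that the root of the frames $W_t=Q_te^{Ru(\theta)}Q_t^\top$ satisfies*
$$d\big(S,\ e^{R\cos^m\!\phi\;u(\theta+m\phi)}\big)\le m\sqrt N\log(1/\eta).$$

*Proof.* Put $y_\ell=R\cos^\ell\!\phi\;u(\theta+\ell\phi)$. For $\ell\ge1$, write $\theta+\ell\phi=k\pi/N$. The involution $j\mapsto k-j$ of the coordinates exchanges $u(\theta+(\ell-1)\phi)$ and $u(\theta+(\ell+1)\phi)$. By (4), averaging the entries of $y_{\ell-1}$ over each exchanged pair gives $y_\ell$.

Let $U_\ell$ rotate by $\eta$ in the coordinate plane of each exchanged pair and fix the other coordinates. Set $Q_{\rm root}=I$, and give the children of a node $v$ at level $\ell$ the matrices $Q_vU_\ell$ and $Q_vU_\ell^{-1}$. Put $Z_v=Q_ve^{y_\ell}Q_v^\top$.

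Apply Lemma 1 in each of the at most $N/2$ planes, with $\vartheta=2\eta$. Every defect is at most $\sqrt N\log\cot\eta\le\sqrt N\log(1/\eta)$, and (3) completes the proof. ∎

### 4.3 A nearly fixed root with uniformly rotated leaves

The next tree has leaves that are individually uniform on a conjugacy class, yet its root stays near one fixed member of that class.

**Proposition 2.** *Let $x_1\ge\dots\ge x_N$ and $R=x_1-x_N>0$. Let $n\ge2$ and $b\ge1$ be integers with $nb\le N<(n+1)b$. There are jointly distributed matrices $Q_1,\dots,Q_T$, $T=2^{2n-3}$, each Haar distributed on $O(N)$, such that the root of the frames $Q_te^xQ_t^\top$ satisfies*
$$\mathbb E\,d(S,e^x)\le R\sqrt N\left(7n^{-1/4}+2\sqrt{\frac{n(4+\log n)}R}\right).$$

*Proof.* We work in $\mathbb R^{nb}$ until the last step. Put $D=2n-3$.

*Step 1: a path of flags.* Let $\Gamma$ be an $nb\times nb$ standard Gaussian matrix with $b\times b$ blocks $\Gamma_{ij}$. For $i+j\le n$, let $V_{i,j}$ be the span of the first $ib$ coordinate vectors and the first $jb$ columns of $\Gamma$. Almost surely it has dimension $(i+j)b$. It depends only on the blocks $\Gamma_{i'j'}$ with $i'>i$ and $j'\le j$.

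For $0\le\tau\le D$ and $0\le k\le n$, define
$$E_k^\tau=V_{k-j,\,j},\qquad j=\min\Big\{k,\ \max\Big\{0,\Big\lfloor\frac{\tau+k-n+2}2\Big\rfloor\Big\}\Big\}.$$
When $k$ increases by one, $j$ increases by zero or one. Hence $E^\tau=(E_0^\tau\subset\dots\subset E_n^\tau)$ is a flag. The flag $E^0$ is the coordinate flag, and $E^D$ is the flag spanned by the columns of $\Gamma$. Moreover, $E^\tau$ depends only on the block diagonals $j'-i'\le\tau-n+1$.

The flags $E^{\tau-1}$ and $E^\tau$ differ only at positions in
$$J_\tau=\Big\{1\le k\le n-1:\ \tfrac12(\tau+k-n+2)\in\{1,\dots,k\}\Big\}.$$
This set contains no two consecutive integers. For $k\in J_\tau$, put $j=(\tau+k-n+2)/2$ and $i=k-j$. Then
$$E_{k-1}^\tau=V_{i,j-1},\qquad E_k^\tau=V_{i,j},\qquad E_{k+1}^\tau=V_{i+1,j}.\tag{5}$$
Among the blocks that determine these three spaces, only $\Gamma_{i+1,j}$ lies on the newest diagonal $j'-i'=\tau-n+1$.

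*Step 2: the tree.* At the root, sample the block $\Gamma_{n1}$. A node at depth $\tau\geq1$ inherits the blocks of its parent and samples the diagonal $j'-i'=\tau-n+1$, independently of everything else. At the leaves, also sample the remaining block $\Gamma_{1n}$. Each node at depth $\tau$ now has its own flag $E^\tau$.

Let $\xi=(x_b,x_{2b},\dots,x_{nb})\in\mathbb R^n$. Let $A_\tau$ be the orthogonal projection on $\mathbb R^n$ that averages coordinates $k$ and $k+1$ for every $k\in J_\tau$. Define $\xi^D=\xi$ and $\xi^{\tau-1}=A_\tau\xi^\tau$. These vectors are non-increasing, with range at most $R$.

For a node $v$ at depth $\tau$, let $Z_v$ act as the scalar $\exp(\xi_k^\tau)$ on $E_k^\tau\ominus E_{k-1}^\tau$. In particular, $Z_{\rm root}$ is deterministic and diagonal.

*Step 3: the defects.* Consider a node at depth $\tau-1$ and its two children. Their three matrices preserve each space $E_{k+1}^\tau\ominus E_{k-1}^\tau$, $k\in J_\tau$, and coincide on the orthogonal complement of these spaces. On each such space, the children have the form in Lemma 1 with $\alpha=\xi_k^\tau$ and $\beta=\xi_{k+1}^\tau$, and the parent equals $e^{(\alpha+\beta)/2}I$.

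Bounding $s_l^2$ by the product of the two bounds in that lemma, we get
$$\text{defect}^2\le\sum_{k\in J_\tau}(\xi_k^\tau-\xi_{k+1}^\tau)\sum_{l=1}^b\log\cot\frac{\vartheta_{k,l}}2 .$$
By (5), after deleting the first $ib$ coordinates, the angles $\vartheta_{k,l}$ are those of Lemma 2 in the appendix, with $p=n-i$. The expected squared defect is therefore at most $Rb(4+\log n)$. By (3), the root $S_Z$ of the leaf matrices $Z_t$ satisfies
$$\mathbb E\,d(S_Z,Z_{\rm root})\le2n\sqrt{Rb(4+\log n)}.\tag{6}$$

*Step 4: restoring the spectrum and the dimension.* Write $x=(x',x'')$ with $x'\in\mathbb R^{nb}$. Let $\hat\xi$ repeat each entry of $\xi$ exactly $b$ times. The oscillations of $x'$ on the blocks sum to at most $R$, so $\|x'-\hat\xi\|\le R\sqrt b$. Lemma 3 in the appendix gives $\|\xi-\xi^0\|\le3Rn^{1/4}$. Thus
$$d(Z_{\rm root},e^{x'})\le R\sqrt b\,(1+3n^{1/4}).\tag{7}$$

Apply Gram–Schmidt to the Gaussian matrix at leaf $t$. This gives a Haar matrix $O_t\in O(nb)$ with $Z_t=O_te^{\hat\xi}O_t^\top$. Hence $\widetilde W_t=O_te^{x'}O_t^\top\oplus e^{x''}$ is within $R\sqrt b$ of $Z_t\oplus e^{x''}$.

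Let $r=N-nb<b$. If $O$ is Haar on $O(q-1)$ and $G$ is the reflection taking the last coordinate vector to an independent uniform unit vector, then $G(O\oplus1)$ is Haar on $O(q)$ [16]. Applying this $r$ times gives a Haar matrix $Q_t=G_t(O_t\oplus I_r)$ with $\operatorname{rank}(G_t-I)\le r$.

The matrices $Q_te^xQ_t^\top$ and $\widetilde W_t$ differ by a matrix of rank at most $2r$, and both have spectrum in $[e^{x_N},e^{x_1}]$. Their distance is therefore at most $R\sqrt{2r}$. By (2),
$$d(S,S_Z\oplus e^{x''})\le(1+\sqrt2)R\sqrt b.$$
Adding (6) and (7), and using $b\le N/n$, proves the claim. ∎

## 5 Illustrative Example: Eight Frames

Apply Proposition 1 with $N=m=3$, $\theta=0$, $\phi=\pi/3$ and $\eta=1/R$. The eight frames have equal spectra, and their leading eigenvectors are within $3/R$ of the first coordinate vector. The vectors $y_\ell/R$ are
$$\big(1,-\tfrac12,-\tfrac12\big)\ \to\ \big(\tfrac14,\tfrac14,-\tfrac12\big)\ \to\ \big(-\tfrac18,\tfrac14,-\tfrac18\big)\ \to\ \big(-\tfrac18,\tfrac1{16},\tfrac1{16}\big).$$
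By (P2), as $R\to\infty$,
$$R^{-1}\log W_t\to\operatorname{diag}\big(1,-\tfrac12,-\tfrac12\big),\qquad R^{-1}\log S\to-\tfrac18\operatorname{diag}\big(1,-\tfrac12,-\tfrac12\big).$$
The strongest component of every frame becomes the weakest component of the low-pass output.

The first level of this example conflicts with [1, Theorem 3] as stated in the arXiv version, whose bound does not involve the condition number. The proof there estimates the resolvent of the non-normal matrix $(W_2W_1^{-1})^{1/2}$ through its eigenvalues. We do not use that theorem.

## 6 Spectral Analysis

### 6.1 Fixed Depth

We first compare the logarithm of the root with those of the frames. For $S\ne I$, define $\omega>0$ and $\Theta\in[0,\pi]$ by
$$\omega^2=\frac1T\sum_t\|H_t\|_F^2,\qquad\cos\Theta=\frac{\langle\log S,\bar H\rangle}{\omega\,\|\log S\|_F}.$$
Thus $\Theta$ is the angle between the sequence $(H_t)$ and the constant sequence $(\log S)$.

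**Theorem 1.** *For any $2^m$ SPD frames with $S\ne I$, we have $\Theta<m\pi/2$ and*
$$\|\log S\|_F\le\omega\cos^m(\Theta/m).$$
*Conversely, let $\Theta_0\in[0,\pi]$ be a rational multiple of $\pi$ with $\Theta_0<m\pi/2$. In some dimension there is a family of sequences of $2^m$ frames along which $\Theta\to\Theta_0$ and $\|\log S\|_F/\omega\to\cos^m(\Theta_0/m)$.*

Informally, if the log-spectrum loses only a small fraction $\delta$ of its norm, then the root is aligned with the frames up to an angle of about $\sqrt{2m\delta}$. No better alignment can be inferred.

*Proof.* Let $a,b,c$ be the logarithms of $A$, $B$ and $A\#B$. By (P2), and (P3) with $X=I$,
$$\tfrac12\big(\|a-c\|_F^2+\|b-c\|_F^2\big)\le\tfrac14d^2(A,B)\le\tfrac12\big(\|a\|_F^2+\|b\|_F^2\big)-\|c\|_F^2.$$
Expanding the left side gives
$$\|c\|_F^2\le\big\langle c,\tfrac12(a+b)\big\rangle.\tag{8}$$

Equip sequences of symmetric matrices with the inner product $\frac1T\sum_t\langle Y(t),Y'(t)\rangle$, and put $Y_\ell(t)=\log S^{(\ell)}_{\lceil t/2^\ell\rceil}$. Averaging (8) over a level gives $\|Y_\ell\|^2\le\langle Y_\ell,Y_{\ell-1}\rangle$. Since $Y_m\ne0$, all the $Y_\ell$ are nonzero. The angle $\phi_\ell$ between $Y_\ell$ and $Y_{\ell-1}$ therefore satisfies
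$$\phi_\ell<\pi/2,\qquad\|Y_\ell\|\le\cos\phi_\ell\,\|Y_{\ell-1}\|.$$
The triangle inequality for angles gives $\Theta\le\sum_\ell\phi_\ell<m\pi/2$. As $\log\cos$ is concave and decreasing on $[0,\pi/2)$, we obtain $\prod_\ell\cos\phi_\ell\le\cos^m(\Theta/m)$. This proves the inequality.

For the converse, choose $N\ge3$ such that $\phi=\Theta_0/m$ is a multiple of $\pi/N$. Apply Proposition 1 with $\theta=0$ and $\eta=1/R$. As $R\to\infty$,
$$R^{-1}H_t\to\operatorname{diag}u(0),\qquad R^{-1}\log S\to\cos^m\!\phi\;\operatorname{diag}u(\Theta_0).$$
The claim follows from (4). ∎

**Theorem 2.** *For any $2^m$ SPD frames with Karcher mean $K$ and $\rho^2=\frac1T\sum_td^2(W_t,K)$,*
$$d(S,K)\le\cos^m\!\Big(\frac\pi{2m}\Big)\rho .$$
*For every $m\ge1$, the constant is optimal among $N\times N$ matrices whenever $N\ge2m$. For $N\ge2m+1$, it is also optimal among diffusion operators of $N$ points in $\mathbb R^{N-1}$ with a common, unrestricted kernel scale.*

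*Proof.* By (P1) we may assume $K=I$. Then $\omega=\rho$, and $\bar H=0$ by (P5). Either $S=K$, or Theorem 1 applies with $\Theta=\pi/2$.

Optimality is trivial for $m=1$. Let $m\ge2$, $N=2m$ and $c=\cos(\pi/N)$. Build each half of the sequence by Proposition 1, with depth $m-1$ and $\eta=1/R$. Use $(\theta,\phi)=(\pi/2,-\pi/N)$ for the first half and $(-\pi/2,\pi/N)$ for the second. We let $R\to\infty$ with $m$ fixed.

The roots of the two halves are within $O(\log R)$ of $e^{Rc^{m-1}u(\pm\pi/N)}$. By (4) and (P4), $S$ is within $O(\log R)$ of $e^{Rc^mu(0)}$.

On the two halves, $H_t=\pm R\operatorname{diag}u(\pi/2)+O(1)$. Thus $\bar H=O(1)$, and (1) gives $d(K,I)=O(1)$. Since $\|u(\theta)\|=\sqrt m$,
$$\rho=R\sqrt m+O(1),\qquad d(S,K)=c^mR\sqrt m+O(\log R).$$
The ratio tends to $c^m$. For larger $N$, append an identity block to each frame. The statement on diffusion operators follows from Lemma 4 in the appendix, together with (P1) and the continuity of $S$ and $K$. ∎

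### 6.2 Reordering at Unbounded Depth

For $x\in\mathbb R^N$, let $\mathcal M(x)$ be the compact set of SPD matrices $X$ with $\lambda(\log X)\prec x$.

**Theorem 3.** *Let $N\ge2$, $x_1\ge\dots\ge x_N$ and $R=x_1-x_N\ge2$. Let $W_t=Q_te^xQ_t^\top$, with $Q_1,Q_2,\dots$ independent and Haar distributed on $O(N)$. Let $\mathcal R_m$ be the set of roots of all orderings of $W_1,\dots,W_{2^m}$.*

*Almost surely, $\mathcal R_m$ converges in Hausdorff distance to a deterministic compact set $\mathcal A$. There is a vector $y$ such that*
$$\mathcal M(y)\subset\mathcal A\subset\mathcal M(x),\qquad\|x-y\|\le\varepsilon R\sqrt N,\qquad\varepsilon=C\Big(N^{-1/4}+\big(\tfrac{\log R}R\big)^{1/6}\Big),$$
*where $C$ is an absolute constant. In particular, every matrix in $\mathcal M(x)$ is within $\varepsilon R\sqrt N$ of $\mathcal A$.*

Every orthonormal basis thus occurs as the eigenbasis of a limiting root with log-spectrum $y$. The quantity $\varepsilon$ tends to zero as $N,R\to\infty$, with no relation required between them and no assumption on spectral gaps.

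*Proof.* Let $\mu$ be the law of a frame, and let $\mathsf W$ be the $1$-Wasserstein distance for the metric $d$. Define $\mathcal A$ as follows. A matrix $X$ belongs to $\mathcal A$ if, for every $\delta>0$, some sequence in the support of $\mu$, of length a power of two, has root within $\delta$ of $X$ and empirical measure within $\delta$ of $\mu$ in $\mathsf W$. We call such a sequence a $\delta$-witness.

The set $\mathcal A$ is closed and invariant under orthogonal conjugation. By (P6), both $\mathcal A$ and all the sets $\mathcal R_m$ lie in $\mathcal M(x)$. Concatenating a sequence with itself changes neither its root nor its empirical measure. Two witnesses can therefore be brought to a common length and concatenated. By (P4), $\mathcal A$ is closed under $\#$.

*Convergence.* Let $\mu_m$ be the empirical measure of the first $2^m$ frames. Almost surely $\mathsf W(\mu_m,\mu)\to0$, and we work on this event. Every limit point of a sequence $X_m\in\mathcal R_m$ then lies in $\mathcal A$ by definition.

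Conversely, let $X\in\mathcal A$, and repeat a $\delta$-witness until its length is $2^m$. Optimal transport between two empirical measures of equal size is attained by a permutation. Some ordering of the frames is therefore at average distance at most $\delta+o(1)$ from the witness. By (2), $d(X,\mathcal R_m)\le2\delta+o(1)$. Hence $d(X,\mathcal R_m)\to0$. Compactness of $\mathcal M(x)$ turns these two statements into Hausdorff convergence.

*A point of $\mathcal A$ near $e^x$.* Put
$$n_0=\min\big\{N,\lceil(R/\log R)^{2/3}\rceil\big\},\qquad b=\lfloor N/n_0\rfloor,\qquad n=\lfloor N/b\rfloor.$$
Then $2\le n_0\le n\le2n_0$, and the bound in Proposition 2 is at most $\varepsilon R\sqrt N$ for a suitable absolute $C$.

Concatenate $2^k$ independent copies of the sequence in that proposition, and let $k\to\infty$. Each leaf has law $\mu$, so the empirical measure tends to $\mu$ almost surely. By (2), the distance from the root to $e^x$ is at most the average of the corresponding distances for the copies. This average converges almost surely to a limit at most $\varepsilon R\sqrt N$. A limit point of the roots is therefore a matrix $X_0\in\mathcal A$ with $d(X_0,e^x)\le\varepsilon R\sqrt N$.

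*The inclusion.* Let $y=\lambda(\log X_0)$. By (P2) and the Hoffman–Wielandt inequality, $\|x-y\|\le\varepsilon R\sqrt N$. The set $\{z:e^z\in\mathcal A\}$ is closed, contains every permutation of $y$, and is closed under midpoints. It therefore contains every $z\prec y$. Conjugation invariance gives $\mathcal M(y)\subset\mathcal A$.

Finally, if $z$ is a convex combination of permutations of $x$, then the same combination of permutations of $y$ is within $\|x-y\|$ of $z$. This proves the last assertion. ∎

**Corollary 1.** *In the setting of Theorem 3, fix $X_1,\dots,X_{2^k}\in\mathcal M(y)$. Divide the first $2^{m+k}$ frames into $2^k$ consecutive windows of length $2^m$. Almost surely, the frames can be reordered within each window so that, as $m\to\infty$, all low-pass and detail operators in the top $k$ levels converge to those of the sequence $X_1,\dots,X_{2^k}$. The arithmetic, log-Euclidean and Karcher means of every window converge to multiples of the identity.*

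*Proof.* The empirical measure of each window tends to $\mu$. The convergence argument above gives orderings with $S_i^{(m)}\to X_i$, and the higher levels are continuous in these matrices. The last statement follows from conjugation invariance of $\mu$. For the Karcher mean, scale the frames to determinant one and use (1). ∎

**Corollary 2.** *Let $S,S'$ be the roots of two orderings of the same frames, with spread $\rho>0$. The supremum of $d(S,S')/\rho$ over all dimensions, depths and frames is $2$.*

*Proof.* The upper bound follows from Theorem 2. For the lower bound, take $N$ even and let half of the entries of $x$ be $R/2$ and half be $-R/2$. Then $K\to I$ and $\rho\to R\sqrt N/2$ as $m\to\infty$. Both $e^x$ and $e^{-x}$ lie in $\mathcal M(x)$, so the diameter of $\mathcal A$ is at least $(1-2\varepsilon)R\sqrt N$. Now let $N,R\to\infty$. ∎

**Remark 1.** Let $f$ be continuous and geodesically convex. Its value at a root is at most its average over the frames. Theorem 3 therefore gives
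$$\max_{Q\in O(N)}f(Qe^yQ^\top)\le\int_{O(N)}f(Qe^xQ^\top)\,dQ .$$
The maximum over one conjugacy class is bounded by the mean over a nearby class. By (P6), the partial sums of $\lambda(\log X)$ are convex and the full sum is affine. Hence the convex barycenter [10] of $\mu$ also lies between $\mathcal M(y)$ and $\mathcal M(x)$.

**Remark 2.** Both the choice of ordering and a large condition number are needed. In the original independent order, with $\sum_jx_j=0$, inequality (8) gives $\mathbb E\|\log S\|_F^2\le2^{-m}\|x\|^2$. In any order, the root lies between the harmonic and arithmetic means of the frames. By the Kantorovich inequality, every $X\in\mathcal A$ therefore has condition number at most $\cosh^2(R/2)\le e^{R^2/4}$. For small $R$, its log-spectrum is much flatter than $x$.

## 7 Conclusions

The low-pass output of RMRA averages the log-eigenvalues of strictly common eigenvectors exactly. For general frames, its worst-case deviation from the Karcher mean is $\cos^m(\pi/2m)$ times the spread, provided $N\ge2m$. For uniformly rotated frames of large dimension and condition number, and at unbounded depth, log-majorization is asymptotically the only constraint that holds for all orderings. Stronger guarantees at coarse scales must therefore assume more about the frames or their order.

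Several questions remain open. Theorem 3 controls the log-spectrum in root mean square, so individual eigenvalues may still change by large factors. We do not know whether its exponents are optimal, and we have not bounded the number of frames it requires. The best constant in Theorem 2 for $N<2m$ is also not determined here.

## Appendix A: Auxiliary Statements

**Lemma 2.** *Let $1\le j<p\le n$. Let $[B\ C']$ be a $pb\times jb$ standard Gaussian matrix whose last $b$ columns form $C'$. Obtain $C''$ from $C'$ by resampling its top $b\times b$ block. Let $\Pi$ project onto the orthogonal complement of the range of $B$. Then the principal angles between the ranges of $\Pi C'$ and $\Pi C''$ are almost surely positive, and*
$$\mathbb E\sum_{l=1}^b\log\cot(\vartheta_l/2)\le b(4+\log n).$$

*Proof.* Write $\operatorname{vol}M=\det(M^\top M)^{1/2}$, with value $1$ if $M$ has no columns. Then
$$\prod_l\sin\vartheta_l=\frac{\operatorname{vol}[\Pi C'\ \ \Pi C'']}{\operatorname{vol}(\Pi C')\operatorname{vol}(\Pi C'')}=\frac{\operatorname{vol}[B\ C'\ C'']\;\operatorname{vol}B}{\operatorname{vol}[B\ C']\;\operatorname{vol}[B\ C'']}.$$
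Let $g',g''$ be the top blocks of $C',C''$, and let $L$ be $[B\ C']$ without its first $b$ rows. Subtracting $C'$ from $C''$ shows that
$$\operatorname{vol}[B\ C'\ C'']=|\det(g''-g')|\operatorname{vol}L,$$
which is almost surely positive.

Let $\gamma(\nu)$ be the expected logarithm of the norm of a standard Gaussian vector in $\mathbb R^\nu$, and put $w(a)=\sum_{\nu=(a-1)b+1}^{ab}\gamma(\nu)$. By Gram–Schmidt, a $pb\times qb$ standard Gaussian matrix has expected log-volume $\sum_{a=p-q+1}^pw(a)$. Since $w$ is increasing,
$$\mathbb E\sum_l\log\sin\vartheta_l=\tfrac b2\log2+w(1)+w(p-j)-w(p)-w(p-j+1)\ge-2\big(w(n)-w(1)\big).$$

Concavity of the logarithm gives $\frac12\log\nu+\gamma(1)\le\gamma(\nu)\le\frac12\log\nu$, and $\gamma(1)>-1$. Using $\log b!\ge b\log b-b$, we obtain
$$w(n)\le\tfrac b2\log(nb),\qquad w(1)\ge\tfrac b2\log b-\tfrac{3b}2.$$
Thus $\mathbb E\sum_l\log(1/\sin\vartheta_l)\le b(3+\log n)$. The claim follows from $\cot(\vartheta/2)\le2/\sin\vartheta$. ∎

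**Lemma 3.** *Let $P=A_1\cdots A_D$ with $D\le2n$, where each $A_\tau$ averages some disjoint pairs of adjacent coordinates of $\mathbb R^n$. If $\xi$ is non-increasing with range at most $R$, then $\|\xi-P\xi\|\le3Rn^{1/4}$.*

*Proof.* For an orthogonal projection $A$, the two terms of $z-Av=(z-Az)+A(z-v)$ are orthogonal. Hence $\|z-Av\|^2\le\|z-Az\|^2+\|z-v\|^2$. By induction, every $z$ satisfies
$$\|z-Pz\|^2\le\sum_\tau\|z-A_\tau z\|^2\le n\sum_k(z_k-z_{k+1})^2.$$

Put $q=\lceil\sqrt n\rceil$, set $\xi_k=\xi_n$ for $k>n$, and take $z_k=\frac1q\sum_{l=0}^{q-1}\xi_{k+l}$. The differences $z_k-z_{k+1}$ lie in $[0,R/q]$ and sum to at most $R$. Thus $\|z-Pz\|^2\le R^2\sqrt n$.

The differences $\xi_k-z_k$ lie in $[0,R]$ and sum to at most $(q-1)R$. Thus $\|\xi-z\|^2\le R^2\sqrt n$. Finally, $\|\xi-P\xi\|\le2\|\xi-z\|+\|z-Pz\|$. ∎

**Lemma 4.** *There are invertible $N\times N$ matrices $M_\sigma$ with the following property. For every SPD matrix $A$ of size $N-1$, there are $N$ points in $\mathbb R^{N-1}$ whose diffusion operator $W(\sigma)$ satisfies $M_\sigma^\top W(\sigma)M_\sigma\to1\oplus A$ as $\sigma\to\infty$.*

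*Proof.* Let the columns of $U$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^N$, and take the points $p_i$ to be the rows of $UA^{1/2}$. Put $\delta=2/\sigma^2$. The kernel matrix is a diagonal congruence of the matrix with entries $e^{\delta\langle p_i,p_j\rangle}$. Both normalizations are also diagonal congruences, smooth in $\delta$. Hence
$$W(\sigma)=\Delta\big(\mathbf 1\mathbf 1^\top+\delta UAU^\top+O(\delta^2)\big)\Delta,\qquad\Delta=N^{-1/2}\big(I+O(\delta)\big),$$
with $\Delta$ diagonal.

Take $M_\sigma=[\,N^{-1/2}\mathbf 1\ \ \sqrt{N/\delta}\,U\,]$, which does not depend on $A$. As $\delta\to0$,
$$M_\sigma^\top\Delta\mathbf 1\to\begin{pmatrix}1\\0\end{pmatrix},\qquad\sqrt\delta\,M_\sigma^\top\Delta U\to\begin{pmatrix}0\\I\end{pmatrix}.$$
The remainder contributes $O(\delta)$, which proves the claim. ∎
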